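\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hv}{\widehat{\vartheta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hta}{\widehat{\tau}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\textbf{The Smallest Size That a Prior Can Give the MCMC-Based Wald Test for Canonical Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the choice of prior can improve the $\chi^2$ calibration of the Wald test built from the posterior mean and covariance. We consider canonical parameters of regular exponential families with bounded densities, with nuisance parameters allowed. One prior serves an open set of null values, and the critical value satisfies a condition that always holds for one or two restrictions, and at all small levels. First, we find the worst-case rejection probability under the best prior to order $1/n$, with the exact constant. The lower bound holds for every prior, including discrete, improper and sample-size dependent ones, and for every stationary MCMC run. Smooth priors approach it on compact subsets. Second, for one restriction there is a universal threshold. At critical values up to $5+2\sqrt7$, some prior makes the test conservative on any given compact set in large samples. Above it, no prior does so in any one-parameter family with a bounded natural parameter space. Third, in a latent variable model with six restrictions, every prior over-rejects at the 5\% level. Finally, unless a skewness tensor vanishes identically, no prior controls size at all levels, and the error of the $\chi^2$ approximation cannot be $o(1/n)$.
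\end{abstract}

\section{Introduction}

Many models in economics and finance are estimated by Markov chain Monte Carlo (MCMC). The output is usually summarized by a posterior mean and a posterior covariance matrix, and a hypothesis is judged by its distance from that mean in posterior standard deviations. It is therefore important to know how often this rule rejects a true hypothesis, and how much a good prior can do about it.

Li, Liu, Yu and Zeng (2018, LLYZ hereafter) derived the rule from a quadratic loss; see also Liu, Li, Yu and Zeng (2022). They showed that, for $p$ restrictions, their statistic minus $p$ differs from the Wald statistic by $o_p(1)$, so that it has a $\chi^2(p)$ limit. In their normal mean example, the $\chi^2$ law is exact in the flat prior limit. They also stressed that the statistic responds to the prior. This raises the question of whether a suitable prior can turn their limit theorem into size control in other models, or at least make the error very small.

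For a fixed smooth prior, questions of this kind belong to the literature on probability matching, surveyed by Datta and Mukerjee (2004). Ghosh and Mukerjee (1993) characterized the priors under which highest posterior density regions have coverage error $o(1/n)$. Rao and Mukerjee (1995) treated regions based on the score and Wald statistics, and Ghosh and Mukerjee (1995) reached error $o(1/n)$ by perturbing ellipsoidal regions. These are the closest earlier results that we know. However, they expand the posterior under the prior being studied. Hence they do not cover priors that are discrete, change with $n$, or are as informative as the likelihood.

Bounds of order $1/n$ over all procedures are known in point estimation. Levit (1980) and Bickel (1981) showed that the second-order minimax risk is governed by a Dirichlet eigenvalue, and Hartigan (2010) used elliptic equations to compare priors. Our answer has the same form, but the lower bound needs a different reason. An arbitrary Wald-type test can always be made conservative by inflating its variance, so the proof must use the fact that the variance comes from a posterior.

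In this paper, we solve the problem for canonical parameters of regular exponential families with bounded densities, under a mild condition on the critical value. First, we bound the worst-case rejection probability from below over all priors and all stationary MCMC runs, and show that the $1/n$ coefficient is sharp. Second, we determine its sign in several cases. For one restriction the dividing point is $(5+2\sqrt7)^{1/2}\approx3.208$ posterior standard deviations. For several restrictions, a nonzero trace-free skewness makes every prior fail at all small levels, and in one example this already happens at 5\%. Third, any nonzero skewness prevents size control at two well separated levels.

The mechanism is a classical identity: the posterior covariance of a canonical parameter is the derivative of its posterior mean with respect to the sufficient statistic. A prior can therefore enlarge the covariance for some samples only by shrinking it for others, or by displacing the mean. We turn this into an inequality that needs no regularity of the prior. We combine it with the device of averaging over an auxiliary smooth prior, which we take from Bickel and Ghosh (1990).

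Section 2 sets out the models, the priors and the MCMC output. Section 3 states the lower bound and shows that it is sharp. Section 4 extends it to two levels. Section 5 works out examples, and Section 6 concludes. All proofs are in the Appendix.

\section{Bayesian analysis of exponential family models}

Let $y_1,\dots,y_n\in\R^{p+q}$ be independent with density $\exp\{\vartheta'y-A(\vartheta)\}$ with respect to a $\sigma$-finite measure. Write $\vartheta=(\theta,\psi)$, where $\theta\in\R^p$ is the parameter of interest and $\psi\in\R^q$, $q\ge0$, is a nuisance parameter. The following two assumptions are maintained throughout.

\begin{assumption}\label{a1}
The natural parameter space $\Omega=\{\vartheta:A(\vartheta)<\infty\}$ is nonempty and open.
\end{assumption}

\begin{assumption}\label{a2}
For some $n_0$, the sum $y_1+\dots+y_{n_0}$ has a bounded Lebesgue density under each $\vartheta\in\Omega$.
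\end{assumption}

Let $\dot A$ and $\ddot A$ be the gradient and Hessian of $A$. For $n\ge n_0$, the sample mean $\bar y$ lies almost surely in the open convex set $\dot A(\Omega)$, and the maximum likelihood estimator $\hv$ solves $\dot A(\hv)=\bar y$; see Brown (1986).

By a \emph{prior} we mean any nonzero measure $\Pi$ on $\Omega$ that gives proper posteriors, that is,
\begin{equation}\label{laplace}
\int \exp\{n\vartheta'\bar y-nA(\vartheta)\}\,\Pi(d\vartheta)<\infty\qquad\text{for all }\bar y\in\dot A(\Omega).
\end{equation}
Every probability measure qualifies. The prior may be improper, may have atoms, and may depend on $n$. Let $\bar\theta$ and $V$ be the posterior mean and covariance of $\theta$. The integral in (\ref{laplace}) is a Laplace transform that is finite on an open set. Hence $\bar\theta$ and $V$ exist, are smooth in $\bar y$, and satisfy
\begin{equation}\label{response}
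\partial\bar\theta/\partial \bar y_{(1)}'=nV,
\end{equation}
where $\bar y_{(1)}$ contains the first $p$ coordinates of $\bar y$.

A \emph{stationary MCMC run} is a list $\theta^{(1)},\dots,\theta^{(J)}$ in which each draw has the posterior as its conditional distribution given the data. The length $J$ and the dependence between draws are arbitrary. Put
\[
\tilde\theta=\frac1J\sum_{j=1}^J\theta^{(j)},\qquad
\tilde V=\frac1J\sum_{j=1}^J(\theta^{(j)}-\tilde\theta)(\theta^{(j)}-\tilde\theta)'.
\]
We use only the two identities
\begin{equation}\label{mcmc}
E[\tilde\theta\mid\bar y]=\bar\theta,\qquad
E[\tilde V+(\tilde\theta-\bar\theta)(\tilde\theta-\bar\theta)'\mid\bar y]=V.
\end{equation}

\section{The Size of the Test under the Best Prior}

\subsection{The test and its rejection probability}

For $H_0:\theta=\theta_0$, the statistic of LLYZ is
\[
\mathbf T(\mathbf y,\theta_0)=p+(\bar\theta-\theta_0)'V^{-1}(\bar\theta-\theta_0).
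\]
We call this the exact version. An MCMC version uses $(\tilde\theta,\tilde V)$ from a stationary run in place of $(\bar\theta,V)$. General linear restrictions on $\vartheta$ reduce to this case by a linear change of coordinates.

Let $G$ and $g$ be the distribution function and density of $\chi^2(p)$. The test with critical value $x>0$ rejects when $\mathbf T-p>x$, and its nominal level is $\alpha=1-G(x)$. Equivalently, it accepts when
\[
\theta_0\in\bar\theta+V^{1/2}\mathbb B,\qquad \mathbb B=\{z\in\R^p:|z|^2\le x\}.
\]
This form also defines the test when the covariance is singular. Let $\alpha_n(\vartheta,x)$ be the probability under $\vartheta=(\theta,\psi)$ of rejecting the true null $\theta_0=\theta$.

\begin{remark}
As in LLYZ, the model is fitted once without the restriction, and the same output can test any $\theta_0$. We therefore study $\sup_{\vartheta\in U}\alpha_n(\vartheta,x)$ for an open set $U$. This is also the worst noncoverage probability of the acceptance ellipsoid. No bound of our kind can hold at a single null value. In the normal mean model, a tight normal prior centered at $\theta_0$ makes the rejection probability at $\theta_0$ arbitrarily small.
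\end{remark}

\subsection{Skewness and a variational constant}

From now on we use the mixed coordinates $(\theta,\tau)$ on $\Omega$, where $\tau=\partial A/\partial\psi$. Integrals over $\Omega$ are with respect to $d\theta\,d\tau$. The symbols $\partial$ and $\dv$ denote the gradient and divergence in $\theta$ with $\tau$ fixed. When $q=0$, $\tau$ is absent.

Let $F(\theta,\tau)=A(\theta,\psi)-\psi'\tau$. Then $\partial F$ is the first block of $\dot A$, and
\[
\I=\partial^2F=\ddot A_{\theta\theta}-\ddot A_{\theta\psi}\ddot A_{\psi\psi}^{-1}\ddot A_{\psi\theta}
\]
is the efficient information for $\theta$. Write $\nabla f=\I^{-1/2}\partial f$. The \emph{skewness tensor} $\kappa$ is the symmetric array whose cubic form is
\[
\kappa[z]=\sum_{i,j,l}\kappa_{ijl}z_iz_jz_l=\partial^3F[\I^{-1/2}z,\I^{-1/2}z,\I^{-1/2}z].
\]
Let $t$ be its trace vector, $t_i=\sum_j\kappa_{ijj}$, and let $\kappa^\circ$ be its trace-free part. In Euclidean norms,
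\[
|\kappa^\circ|^2=|\kappa|^2-\frac{3}{p+2}|t|^2 .
\]
For a critical value $x$, define
\[
\lambda=\frac{xg(x)}{p},\qquad s=\frac{x}{p+2},\qquad r=\frac{x^2}{(p+2)(p+4)},\qquad \rho=(\det\I)^{(1-s)/2},
\]
and
\begin{equation}\label{B}
B_x=\frac r6|\kappa^\circ|^2-\frac{1+s}{12}|\kappa|^2+\frac{(s-1)^2}{16}|t|^2 .
\end{equation}
For a nonempty open set $U\subset\Omega$, put
\begin{equation}\label{Lambda}
\Lambda_x(U)=\sup_{0\ne u\in C_c^\infty(U)}\frac{\int (B_xu^2-|\nabla u|^2)\rho}{\int u^2\rho}\in(-\infty,\infty].
\end{equation}
This is the top of the Dirichlet spectrum of $B_x+\cL$, where $\cL u=\rho^{-1}\dv(\rho\,\I^{-1}\partial u)$.

\subsection{Large sample theory over all priors}

The lower bound requires one condition on the critical value.

\begin{assumption}\label{a3}
$xg(x)<G(x)$.
\end{assumption}

\begin{remark}\label{rema3}
Assumption \ref{a3} holds for all $x>0$ when $p\le2$, because $G$ is then strictly concave. For any $p$ it holds when $x$ is large. Stirling's bound gives $xg(x)\le\sqrt{p/(4\pi)}$, so it also holds whenever $1-\alpha>\sqrt{p/(4\pi)}$.
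\end{remark}

\begin{theorem}\label{thm1}
Under Assumptions \ref{a1}--\ref{a3}, for every nonempty open $U\subset\Omega$,
\[
\liminf_{n\to\infty}\ n\,\inf\ \sup_{\vartheta\in U}\{\alpha_n(\vartheta,x)-\alpha\}\ \ge\ \lambda\,\Lambda_x(U).
\]
For each $n$, the infimum is over all priors and over the exact and all MCMC versions of the test.
\end{theorem}

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1} and \ref{a2} hold, let $U\subset\Omega$ be open, and let $K\subset U$ be compact.

(i) Let the prior have density proportional to $u\rho^{3/2}$ in $(\theta,\tau)$, where $0\le u\in C_c^\infty(\Omega)$ and $u>0$ on $K$. Then the exact version satisfies, uniformly on $K$,
\[
\alpha_n(\vartheta,x)=\alpha+\frac\lambda n\Big(B_x+\frac{\cL u}{u}\Big)+o(n^{-1}).
\]

(ii) For every $\varepsilon>0$, there is such a $u$ with $B_x+\cL u/u\le\Lambda_x(U)+\varepsilon$ on $K$.
\end{theorem}

\begin{remark}
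Each test function in (\ref{Lambda}) has compact support. Hence, under Assumptions \ref{a1}--\ref{a3}, the two theorems give
\[
\sup_{K\subset U\text{ compact}}\ \liminf_{n\to\infty}\ n\,\inf\ \sup_{\vartheta\in K}\{\alpha_n(\vartheta,x)-\alpha\}=\lambda\,\Lambda_x(U),
\]
and the same holds with $\limsup$. To this order, irregular priors, dependence on $n$ and simulation noise offer no gain over a fixed smooth prior. The expansion in Theorem \ref{thm2}(i) is of the kind familiar from probability matching. The main contribution is Theorem \ref{thm1}.
\end{remark}

\begin{remark}
The restriction to canonical parameters cannot simply be dropped. Suppose that a normal mean is tested and the variance is unknown. Take a prior that is flat in the mean and fixes the variance at twice its supremum over a bounded set $U$. The rejection probability on $U$ then stays below $\alpha$ by a fixed amount.
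\end{remark}

Two opposite situations will recur. We say that the test \emph{can be calibrated at $x$} if, for every compact $K\subset\Omega$, some fixed smooth proper prior gives the exact version $\alpha_n(\cdot,x)<\alpha$ on $K$ for all large $n$. We say that \emph{every prior over-rejects at $x$} if there are a compact $K\subset\Omega$ and $c>0$ such that, for all large $n$,
\[
\sup_{\vartheta\in K}\alpha_n(\vartheta,x)\ge\alpha+c/n
\]
for all priors and all versions.

\begin{corollary}\label{cor1}
Let $p=1$, and let Assumptions \ref{a1} and \ref{a2} hold. If $x\le5+2\sqrt7$, the test can be calibrated at $x$, for any $q$. If $x>5+2\sqrt7$, $q=0$ and $\Omega$ is bounded, every prior over-rejects at $x$.
\end{corollary}

With several restrictions, an obstruction appears on arbitrarily small sets of parameters.

\begin{corollary}\label{cor2}
Let $p\ge2$, let Assumptions \ref{a1} and \ref{a2} hold, and let $U$ be a nonempty open set with compact closure in $\Omega$. Then
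\[
\lim_{x\to\infty}\frac{\lambda\,\Lambda_x(U)}{\alpha\,x^3}=\frac{\sup_U|\kappa^\circ|^2}{12\,p(p+2)(p+4)}.
\]
In particular, if $\kappa^\circ\ne0$ somewhere in $U$, then for each sufficiently large $x$ every prior over-rejects at $x$, on a compact subset of $U$.
\end{corollary}

\begin{remark}
Corollary \ref{cor2} has a geometric reading. To first order, the trace $t$ translates each contour of the profile likelihood, and a prior can move the ellipsoid to follow it. The trace-free part $\kappa^\circ$ bends the contour into a shape that no ellipsoid can follow.
\end{remark}

\section{The Extension to Two Levels}

The priors in Theorem \ref{thm2} depend on $x$. A researcher who reports a $\chi^2$ $p$-value needs one prior that works at all levels. Any skewness rules this out, even for one restriction.

\begin{theorem}\label{thm3}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose that $\kappa\neq0$ somewhere in the open set $U$. Fix $x_1$ satisfying Assumption \ref{a3}. For each sufficiently large $x_2$ there is $c>0$ such that, for all large $n$, all priors and all versions,
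\[
\max_{j=1,2}\ \sup_{\vartheta\in U}\big[\alpha_n(\vartheta,x_j)-\{1-G(x_j)\}\big]\ge c/n .
\]
\end{theorem}

\begin{remark}
Under these conditions, no sequence of priors makes the Kolmogorov distance between the null distribution of $\mathbf T-p$ and $\chi^2(p)$ equal to $o(1/n)$ uniformly on $U$. When $q=0$, the tensor $\kappa$ vanishes on an open set only if the analytic function $A$ is quadratic. Thus, among our models without nuisance parameters, the normal location model is the only one in which a prior can make the $p$-value valid on an open set for arbitrarily large $n$.
\end{remark}

\section{Illustrations}

We give two examples. The first shows that the obstruction occurs at conventional levels in a latent variable model. In the second, the constant has a closed form.

\subsection{Testing several asymmetry parameters}

\begin{corollary}\label{cor3}
Let $q=0$. Suppose that the $p$ coordinates of an observation are independent, and that coordinate $i$ has parameter $\theta_i$ in a common one-parameter family. Suppose that this family satisfies Assumptions \ref{a1} and \ref{a2} and has a bounded natural parameter space. Put
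\[
x_p=\frac{p+2}{11p+4}\Big\{5(p+4)+2\sqrt{(p+4)(9p+26)}\Big\}.
\]
If $x\le x_p$, the test can be calibrated at $x$. If $x>x_p$ and Assumption \ref{a3} holds, every prior over-rejects at $x$.
\end{corollary}

Table \ref{tab} reports the thresholds. By Remark \ref{rema3}, Assumption \ref{a3} holds for all $x>x_p$ in each column.

\begin{table}[h]
\caption{Every prior over-rejects at nominal levels below $1-G(x_p)$}\label{tab}
\begin{center}
\begin{tabular}{c|cccccc}
\hline
$p$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
$x_p$ & 10.29 & 9.61 & 9.94 & 10.57 & 11.34 & 12.18\\
$1-G(x_p)$ & 0.13\% & 0.82\% & 1.9\% & 3.2\% & 4.5\% & 5.8\%\\ \hline
\end{tabular}
\end{center}
\end{table}

For example, let $y\mid z\sim N(\theta z,z)$, where the latent variance $z$ is exponential with rate $(1-\theta^2)/2$ and $|\theta|<1$. Integrating out $z$ gives the asymmetric Laplace density
\[
\tfrac12(1-\theta^2)\exp(\theta y-|y|).
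\]
Consider a joint test on six independent series of this form. The 5\% critical value is $12.59>x_6$. Hence, in large samples, no prior and no stationary MCMC run gives a 5\% test that is valid at every null value. This is a statement about the sign of a term of order $1/n$, and does not say that the distortion is large.

\subsection{The hyperbolic secant family}

Let $p=1$ and $q=0$, and let the density be $\cos\theta\,e^{\theta y}/\{2\cosh(\pi y/2)\}$ with $|\theta|<\pi/2$. Appendix \ref{secsech} shows that, for every $x>0$,
\begin{equation}\label{sech}
\Lambda_x(\Omega)=\frac{x+3}{6}-\frac{\sqrt{4x+3}}{3}.
\end{equation}
This changes sign at $x=5+2\sqrt7$, in agreement with Corollary \ref{cor1}.

\section{Conclusion}

For canonical parameters of regular exponential families with bounded densities, we have found the smallest worst-case size that a prior can give the MCMC-based Wald test, to order $1/n$. The answer is a Dirichlet eigenvalue built from the information and the skewness. At moderate critical values a suitable prior can be conservative, while beyond explicit thresholds there are models in which every prior over-rejects. In the presence of skewness, the $\chi^2$ limit of LLYZ cannot be strengthened to validity at all levels, or to an error of smaller order than $1/n$. Our results do not cover lattice data or curved families, and the lower bound does not cover critical values that violate Assumption \ref{a3}.

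\section{Appendix}

\subsection{Notation and three lemmas}

Let $Z\sim N(0,I_p)$, with density $\phi$. Put
\[
k=(\det\ddot A_{\psi\psi})^{1/2},\qquad \gamma=\nabla\log k,\qquad \Box f=\tr(\I^{-1}\partial^2f),\qquad \cD f=\dv(\I^{-1}\partial f),
\]
with $k=1$ if $q=0$. Let $\kappa^{(4)}$ be $\partial^4F$ standardized in the same way as $\kappa$, and let $\kappa_4=\sum_{i,j}\kappa^{(4)}_{iijj}$. Differentiating $\I^{-1}$ and $\log\det\I$ gives
\begin{equation}\label{ident}
\nabla\log\det\I=t,\qquad \cD f=\Box f-t\cdot\nabla f,\qquad \cD\log\det\I=\kappa_4-|\kappa|^2-|t|^2 .
\end{equation}
Positive constants $c$ and $C$ may change from line to line. In the proof of the lower bound, they never depend on $n$, the prior or the version.

We use the saddlepoint expansion (Barndorff-Nielsen and Cox, 1979; Jensen, 1995, Chapter 2). Let $D(\hv,\vartheta)=A(\vartheta)-A(\hv)-(\vartheta-\hv)'\dot A(\hv)$. Under Assumptions \ref{a1} and \ref{a2}, the density of $\bar y$ is
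\[
\Big(\frac{n}{2\pi}\Big)^{(p+q)/2}\{\det\ddot A(\hv)\}^{-1/2}e^{-nD(\hv,\vartheta)}\,b_n(\hv).
\]
Here $b_n$ does not depend on $\vartheta$, and $b_n=1+b/n+o(1/n)$ uniformly on compact sets, with $b$ continuous. We have $\det\ddot A=k^2\det\I$, and the map $(\hth,\hta)\mapsto\bar y$ has Jacobian $\det\I$. Hence the density of $(\hth,\hta)$ is $f_n(\hv,\vartheta)b_n(\hv)$, where
\begin{equation}\label{saddle}
f_n(\hv,\vartheta)=\Big(\frac{n}{2\pi}\Big)^{(p+q)/2}\frac{\{\det\I(\hv)\}^{1/2}}{k(\hv)}\,e^{-nD(\hv,\vartheta)}.
\end{equation}

\begin{lemma}\label{lem1}
Let $w\in C_c^\infty(\Omega)$. The image of the measure $f_n(\hv,\vartheta)w(\vartheta)\,d\theta\,d\tau$ under $z=\sqrt n\,\I(\hv)^{1/2}(\theta-\hth)$ has density
\[
\phi(z)\{w+n^{-1/2}P_1(z)+n^{-1}P_2(z)\}+\epsilon_n(z),
\]
where $\int(1+|z|^2)|\epsilon_n(z)|\,dz=O(n^{-3/2})$ uniformly for $\hv$ in compact sets. All coefficients are evaluated at $\hv$. With $\beta=\nabla w+w\gamma$,
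\begin{align*}
P_1(z)&=\beta\cdot z-\frac w6\kappa[z],\\
P_2(z)&=\frac{z'\I^{-1/2}\partial^2(wk)\I^{-1/2}z}{2k}-\frac{(\beta\cdot z)\kappa[z]}{6}-\frac{w\,\kappa^{(4)}[z]}{24}+\frac{w\,\kappa[z]^2}{72}+e .
\end{align*}
The term $e$ is free of $z$. It is a linear combination, with continuous coefficients, of $w$ and its derivatives of order at most two.
\end{lemma}

\begin{proof}
On compact sets $D\ge c|\vartheta-\hv|^2$, so the region $|\vartheta-\hv|>n^{-1/2}\log n$ contributes less than any power of $1/n$. For fixed $\theta$ near $\hth$, the minimum of $D$ over $\psi$ occurs where $\tau=\hta$. The Hessian there is $\ddot A_{\psi\psi}$, and the minimum value is
\[
D_0=F(\theta,\hta)-F(\hth,\hta)-(\theta-\hth)'\partial F(\hth,\hta).
\]
Since $d\tau=k^2d\psi$, Laplace's method gives
\[
\int we^{-nD}d\tau=(2\pi/n)^{q/2}e^{-nD_0}\{(wk)(\theta,\hta)+n^{-1}(ek)(\theta,\hta)+O(n^{-2})\},
\]
with $e$ smooth and of the stated form. Also,
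\[
nD_0=\frac{|z|^2}{2}+\frac{\kappa[z]}{6\sqrt n}+\frac{\kappa^{(4)}[z]}{24n}+O(n^{-3/2}|z|^5).
\]
Expanding the exponential and $wk$ gives the result.
\end{proof}

The next lemma is the key inequality. For $0<\varepsilon\le1$, define the smooth bounded map
\[
h(v)=v\,\frac{\arctan(\varepsilon|v|)}{\varepsilon|v|},\qquad v\in\R^p,
\]
and let $H(v)$ be its Jacobian matrix. This matrix is symmetric. Its radial eigenvalue is $(1+\varepsilon^2|v|^2)^{-1}$, and its tangential eigenvalue is $\arctan(\varepsilon|v|)/(\varepsilon|v|)$. Therefore
\begin{equation}\label{H}
(1+\varepsilon^2|v|^2)^{-1}I_p\le H(v)\le I_p,\qquad \sup_v|v|\,|H(v)|<\infty .
\end{equation}
For $v,d\in\R^p$ and a positive semidefinite matrix $S$, put $\mathcal C=v+d+S^{1/2}\mathbb B$ and
\begin{align*}
\Gamma(v,d,S)&=G(x)-P(Z\in\mathcal C)+\lambda\tr\{H(v)(S+dd'-I_p)\},\\
\Delta^2(v,d,S)&=\min\{1,|v|^2+|S-I_p|^2\}+d'H(v)d .
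\end{align*}

\begin{lemma}\label{lem2}
Under Assumption \ref{a3}, for each sufficiently small $\varepsilon$ there is $c>0$ with $\Gamma\ge c\Delta^2$ everywhere. Moreover, near $(0,0,I_p)$,
\begin{equation}\label{local}
\Gamma=\lambda\{|v+d|^2+|d|^2+\mathfrak q(S-I_p)\}+O\big((|v|+|d|+|S-I_p|)^3\big),
\end{equation}
where $\mathfrak q$ is a positive definite quadratic form. Without Assumption \ref{a3}, (\ref{local}) still holds for some quadratic form $\mathfrak q$.
\end{lemma}

\begin{proof}
Let $\Gamma_0$ be $\Gamma$ with $H$ replaced by $I_p$, and let $\sigma=(\det S)^{1/p}$. Then
\[
\Gamma_0=\{G(x\sigma)-P(Z\in\mathcal C)\}+f(\sigma)+\lambda(\tr S-p\sigma)+\lambda|d|^2,
\]
where $f(\sigma)=G(x)+xg(x)(\sigma-1)-G(x\sigma)$.

The set $\mathcal C$ has the volume of the centered ball of squared radius $x\sigma$, and that ball has the largest Gaussian measure among sets of this volume. So the first term is nonnegative. When $S=I_p$, it vanishes only if $v+d=0$. The third term is nonnegative by the arithmetic-geometric mean inequality.

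The function $G$ is convex on $[0,(p-2)_+]$ and strictly concave afterwards. Assumption \ref{a3} therefore forces $x>(p-2)_+$. Thus $f$ is concave up to a point $\sigma_0<1$ and strictly convex beyond it. We also have $f(1)=f'(1)=0$, $f''(1)>0$, and
\[
c_0:=f(0)=G(x)-p\lambda>0 .
\]
It follows that $f(\sigma)>0$ for $\sigma\ne1$. Hence the continuous function $\Gamma_0$ is positive except at $(0,0,I_p)$.

Near that point, the first term is smooth, nonnegative and even in $v+d$. At $S=I_p$ it equals $\lambda|v+d|^2+O(|v+d|^4)$, by the series for the noncentral $\chi^2$ distribution. Its quadratic part is therefore $\lambda|v+d|^2$ plus a nonnegative form in $\eta=S-I_p$. The quadratic parts of the second and third terms are
\[
\tfrac12f''(1)(\tr\eta/p)^2\qquad\text{and}\qquad\tfrac12\lambda\,|\eta-(\tr\eta/p)I_p|^2 .
\]
By (\ref{H}),
\begin{equation}\label{pert}
|\Gamma-\Gamma_0|\le C\varepsilon^2|v|^2(|S-I_p|+|d|^2),
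\end{equation}
with $C$ free of $\varepsilon$. This proves both statements about (\ref{local}).

For the global bound, put $a=\tr\{H(v)(S+dd')\}$. Then
\[
\Delta^2\le1+a,\qquad \Gamma\ge c_0-P(Z\in\mathcal C)+\lambda a .
\]
If $\lambda a\ge2$, then $\Gamma\ge c_0+\lambda a/2$, which suffices.

Suppose that $\lambda a<2$. By (\ref{H}), $\tr S+|d|^2\le(2/\lambda)(1+\varepsilon^2|v|^2)$. So every point of $\mathcal C$ lies within $R_0(1+\varepsilon|v|)$ of $v$, where $R_0=\{2(1+x)/\lambda\}^{1/2}$. Take $\varepsilon\le1/(2R_0)$, and choose $R_1$ with $P(|Z|\ge R_1/2-R_0)\le c_0/2$. If $|v|\ge R_1$, then $P(Z\in\mathcal C)\le c_0/2$, and so $\Gamma\ge c_0/2+\lambda a$. This again suffices.

The remaining points lie in the compact set on which $|v|\le R_1$ and $\tr S+|d|^2\le(2/\lambda)(1+R_1^2)$. This set does not depend on $\varepsilon$. On it, positivity and the local expansion give $\Gamma_0\ge c(|v|^2+|d|^2+|S-I_p|^2)$. By (\ref{pert}), the same holds for $\Gamma$ with $c/2$ when $\varepsilon$ is small.
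\end{proof}

Next we integrate the polynomials of Lemma \ref{lem1} over the rejection region. For $j=1,2$, put
\[
M_j(v,S)=\int\big[1\{z\notin v+S^{1/2}\mathbb B\}-\alpha\big]P_j(z)\phi(z)\,dz .
\]
Let $G_m$ be the $\chi^2(m)$ distribution function at $x$. Then $G_p-G_{p+2}$, $G_{p+2}-G_{p+4}$ and $G_{p+4}-G_{p+6}$ equal $2\lambda$, $2\lambda s$ and $2\lambda r$. A homogeneous polynomial $P$ of degree $2j$ satisfies $\int_{\mathbb B}P\phi=G_{p+2j}\,EP(Z)$. Since $P_1$ is odd,
\begin{equation}\label{M1}
M_1(0,S)=0,\qquad \frac{\partial M_1}{\partial v}(0,I_p)=-\int_{\mathbb B}\Big(\frac{\partial P_1}{\partial z}-zP_1\Big)\phi\,dz=-\lambda(2\beta-swt).
\end{equation}
The parts of $P_2$ of degrees 2, 4 and 6 have Gaussian means
\[
\frac{\Box(wk)}{2k},\qquad -\frac{\beta\cdot t}{2}-\frac{w\kappa_4}{8},\qquad w\Big(\frac{|t|^2}{8}+\frac{|\kappa|^2}{12}\Big).
\]
The constant $e$ does not contribute to $M_2(0,I_p)$. Hence $M_2(0,I_p)=\lambda m_x$, where
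\[
m_x=\frac{\Box(wk)}{k}-(1+s)\Big(\beta\cdot t+\frac{w\kappa_4}{4}\Big)+(1+s+r)\,w\Big(\frac{|t|^2}{4}+\frac{|\kappa|^2}{6}\Big).
\]
For $\xi\in\R^p$, define
\begin{align*}
L_x(\xi)&=w|\xi|^2-(\nabla w+2w\gamma-swt)\cdot\xi+m_x,\\
Q_x&=\frac{s-1}{4}\kappa_4+\frac{1-s+r-s^2}{4}|t|^2+\frac{1-2s+r}{6}|\kappa|^2 .
\end{align*}

\begin{lemma}\label{lem3}
(i) With $\zeta=\xi-\gamma+st/2$, we have $L_x(\xi)=w|\zeta|^2-\nabla w\cdot\zeta+l_x$, where $l_x$ is free of $\xi$ and $\int l_x=\int wQ_x$.

(ii) For smooth $u$, $(Q_x+\cD)(u\rho^{1/2})=\rho^{1/2}(B_x+\cL)u$. Consequently,
\begin{equation}\label{Lambda2}
\Lambda_x(U)=\sup\Big\{\int(Q_x\omega^2-|\nabla\omega|^2):\ \omega\in C_c^\infty(U),\ \int\omega^2=1\Big\}.
\end{equation}

(iii) As $x\to\infty$, $Q_x=r|\kappa^\circ|^2/6+O(x)$ uniformly on compact sets.
\end{lemma}

\begin{proof}
Expanding the square gives $l_x=m_x-w|\gamma-st/2|^2-\nabla w\cdot(\gamma-st/2)$. By (\ref{ident}) and integration by parts, $\int\Box(wk)/k=\int(\gamma+t)\cdot\beta$. After this substitution all terms in $\gamma$ cancel, and
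\[
\int l_x=\int\Big\{-\frac s2\nabla w\cdot t-\frac{s^2}{4}w|t|^2-\frac{1+s}{4}w\kappa_4+(1+s+r)w\Big(\frac{|t|^2}{4}+\frac{|\kappa|^2}{6}\Big)\Big\}.
\]
By (\ref{ident}), $-\int\nabla w\cdot t=\int w(\kappa_4-|\kappa|^2-|t|^2)$. This proves (i).

Since $r-s^2=-2r/(p+2)$, we have
\begin{equation}\label{cancel}
\frac{r-s^2}{4}|t|^2+\frac r6|\kappa|^2=\frac r6|\kappa^\circ|^2,
\end{equation}
which proves (iii). Finally, (\ref{ident}) gives
\[
\frac{\cD\rho^{1/2}}{\rho^{1/2}}=\frac{1-s}{4}(\kappa_4-|\kappa|^2-|t|^2)+\frac{(1-s)^2}{16}|t|^2 .
\]
Adding $Q_x$ and using (\ref{cancel}) yields $B_x$. The product rule now gives the operator identity in (ii). Multiplying it by $\omega=u\rho^{1/2}$ and integrating by parts gives (\ref{Lambda2}).
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\emph{Step 1: an identity that holds for every prior.} Fix $w\in C_c^\infty(\Omega)$. For a given prior and version, put
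\begin{align*}
v&=\sqrt n\,\I^{1/2}(\bar\theta-\hth), & \Sigma&=n\,\I^{1/2}V\I^{1/2},\\
d&=\sqrt n\,\I^{1/2}(\tilde\theta-\bar\theta), & S&=n\,\I^{1/2}\tilde V\I^{1/2},
\end{align*}
with $\I$ evaluated at $\hv$. For the exact version, $d=0$ and $S=\Sigma$. By sufficiency, the conditional distribution of $(d,S)$ given $\hv$ does not depend on $\vartheta$. By (\ref{mcmc}),
\begin{equation}\label{mcmc2}
E[d\mid\hv]=0,\qquad E[S+dd'\mid\hv]=\Sigma .
\end{equation}
The test accepts $\theta$ exactly when $z=\sqrt n\,\I^{1/2}(\theta-\hth)$ lies in $\mathcal C=v+d+S^{1/2}\mathbb B$.

Uniformly for $\vartheta$ in the support of $w$, the estimator $\hv$ leaves a fixed compact neighborhood of that support with exponentially small probability. Apply Fubini's theorem, (\ref{saddle}) and Lemma \ref{lem1}, and absorb the term $bw$ from the factor $b_n$ into $e$. This gives
\begin{equation}\label{fubini}
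n\int w(\alpha_n-\alpha)=\int E\Big[nw\{G(x)-P(Z\in\mathcal C)\}+\sqrt nM_1+M_2\ \Big|\ \hv\Big]\,d\hth\,d\hta+o(1).
\end{equation}
Here $P(Z\in\mathcal C)$ is the Gaussian measure of $\mathcal C$, and $M_1,M_2$ are evaluated at $(v+d,S)$. The remainder is uniform over priors and versions, because the error in Lemma \ref{lem1} is bounded in $L^1$ and does not involve the prior.

We now use (\ref{response}). Holding $\hta$ fixed means holding the last $q$ coordinates of $\bar y$ fixed, and then $\partial\bar y_{(1)}/\partial\hth'=\I$. Hence $\partial\bar\theta/\partial\hth'=nV\I$. Writing $\partial_i=\partial/\partial\hth_i$, and $\mathbf e_i$ for the $i$th unit vector, we get
\[
\partial_iv=\sqrt n\,(\Sigma-I_p)\I^{1/2}\mathbf e_i+(\partial_i\I^{1/2})\I^{-1/2}v .
\]
Therefore
\begin{equation}\label{div}
\dv\{\sqrt n\,w\,\I^{-1/2}h(v)\}=nw\tr\{H(v)(\Sigma-I_p)\}+\sqrt n\,R(v),
\end{equation}
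where
\[
R(v)=\sum_{i=1}^p\mathbf e_i'\Big\{\partial_i(w\I^{-1/2})\,h(v)+w\,\I^{-1/2}H(v)(\partial_i\I^{1/2})\I^{-1/2}v\Big\}.
\]
Since $\partial_i\I^{-1/2}=-\I^{-1/2}(\partial_i\I^{1/2})\I^{-1/2}$, we have $R(v)=\nabla w\cdot v+O(|v|^3)$ near zero. By (\ref{H}), $|R(v)|\le C(|w|+|\nabla w|)\min(1,|v|)$ for all $v$.

The vector field in (\ref{div}) is smooth and compactly supported, so its divergence integrates to zero. Add $\lambda$ times this integral to (\ref{fubini}), and use (\ref{mcmc2}). We obtain, uniformly over priors and versions,
\begin{equation}\label{master}
\frac n\lambda\int w(\alpha_n-\alpha)=\int E[\Psi_{n,x}(v,d,S)\mid\hv]\,d\hth\,d\hta+o(1),
\end{equation}
where
\[
\Psi_{n,x}=\frac{nw}{\lambda}\Gamma(v,d,S)+\sqrt n\Big\{\frac{M_1(v+d,S)}{\lambda}+R(v)+\nabla w\cdot H(v)d\Big\}+\frac{M_2(v+d,S)}{\lambda}.
\]
The term $\nabla w\cdot H(v)d$ could be inserted because its conditional mean is zero. As a function of $(\hv,v,d,S)$, $\Psi_{n,x}$ does not involve the prior.

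Put $v+d=\xi/\sqrt n$, $d=\delta/\sqrt n$ and $S=I_p+\eta/\sqrt n$. By (\ref{local}) and (\ref{M1}), uniformly for bounded $(\xi,\delta,\eta)$,
\begin{equation}\label{limit}
\Psi_{n,x}=L_x(\xi)+w\{|\delta|^2+\mathfrak q(\eta)\}+o(1).
\end{equation}

\emph{Step 2: pointwise minimization.} Let $w=\omega^2$ with $\omega\in C_c^\infty(U)$, so that $|\nabla w|\le C\sqrt w$. For later use, take two critical values $x_1,x_2$ satisfying Assumption \ref{a3}, possibly equal, and index the associated constants by $j=1,2$. Fix an $\varepsilon$ for which Lemma \ref{lem2} holds at both. Put $\bar\Psi_n=(\Psi_{n,x_1}+\Psi_{n,x_2})/2$.

Because $M_1(0,S)=0$ for every $S$,
\[
|M_1(v+d,S)|\le\|(P_1\phi)(\cdot+v+d)-P_1\phi\|_{L^1}\le C\sqrt w\,\min(1,|v+d|).
\]
If $|v|\ge1$, then $\Delta\ge1$. If $|v|<1$, then $H(v)\ge I_p/2$. In both cases $\min(1,|v+d|)\le C\Delta$. We also have $|R(v)|\le C\sqrt w\,\Delta$, $|\nabla w\cdot H(v)d|\le C\sqrt w\,\Delta$ and $|M_2|\le C$. Lemma \ref{lem2} therefore gives, for all $(v,d,S)$,
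\begin{equation}\label{coercive}
\bar\Psi_n\ge c\,nw\Delta^2-C\sqrt{nw}\,\Delta-C .
\end{equation}

Let $\Psi_n^*(\hv)$ be the infimum of $\bar\Psi_n$ over $(v,d,S)$. It is upper semicontinuous, hence measurable. It vanishes off the support of $w$, and by (\ref{coercive}) it is bounded below uniformly in $n$ and $\hv$. Almost everywhere on $\{w=0\}$, all first and second derivatives of $w$ vanish, so $\Psi_n^*$ and $l_{x_j}$ vanish there too.

Fix a point with $w>0$. The value of $\bar\Psi_n$ at $(0,0,I_p)$ does not depend on $n$. So by (\ref{coercive}), the infimum may be restricted to a set on which $\sqrt n\,\Delta$ is bounded. For large $n$, $(\xi,\delta,\eta)$ is bounded on that set. By (\ref{limit}) and Lemma \ref{lem3}(i),
\[
\liminf_n\Psi_n^*\ge\min_\xi\frac{L_{x_1}(\xi)+L_{x_2}(\xi)}{2}
=\frac{l_{x_1}+l_{x_2}}{2}+\frac{(s_1-s_2)^2}{16}w|t|^2-\frac{|\nabla w|^2}{4w}.
\]
Since $|\nabla w|^2/(4w)=|\nabla\omega|^2$, Fatou's lemma and (\ref{master}) give
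\begin{multline}\label{two}
\liminf_{n\to\infty}\ \inf\ \frac n2\sum_{j=1}^2\frac1{\lambda_j}\int\omega^2\big[\alpha_n(\cdot,x_j)-\{1-G(x_j)\}\big]\\
\ge\int\Big\{\frac{Q_{x_1}+Q_{x_2}}{2}+\frac{(s_1-s_2)^2}{16}|t|^2\Big\}\omega^2-\int|\nabla\omega|^2,
\end{multline}
where the infimum is over priors and versions.

Take $x_1=x_2=x$ and $\int\omega^2=1$. The supremum over $U$ is at least the average with weight $\omega^2$. Maximizing over $\omega$ and using (\ref{Lambda2}) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm2}}

(i) Let $\pi$ denote the prior density, and work on a compact neighborhood of $K$ on which $\pi>0$. Lemma \ref{lem1} with $w=\pi$ describes the posterior of $z$ up to normalization. Its mean and covariance are
\begin{equation}\label{post}
v=\frac{\xi}{\sqrt n}+O(n^{-3/2}),\qquad \Sigma=I_p+\frac{\Sigma_1}{n}+O(n^{-3/2}),\qquad \xi=\nabla\log\pi+\gamma-\frac t2,
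\end{equation}
where $\xi$ and $\Sigma_1$ are smooth functions of $\hv$.

We first show that an expansion exists, by the change of variables used in Bhattacharya and Ghosh (1978). Let $Y=(Y_1,Y_2)=\sqrt n(\hth-\theta,\hta-\tau)$. The event $|Y|>\log n$ has probability $o(1/n)$. On its complement, Taylor expansion of (\ref{saddle}) writes the density of $Y$ as a centered normal density times
\[
1+n^{-1/2}(\text{an odd polynomial})+n^{-1}(\text{a polynomial}),
\]
with $L^1$ error $o(1/n)$. We have $\mathbf T(\mathbf y,\theta)-p=|X|^2$, where by (\ref{post})
\[
X=\Sigma^{-1/2}\{\I(\hv)^{1/2}Y_1+v\}=\I(\vartheta)^{1/2}Y_1+\frac{X_1(Y)}{\sqrt n}+\frac{X_2(Y)}{n}+O(n^{-3/2}\log^4n).
\]
Here $X_1$ and $X_2$ are polynomials, and $X_1$ is even. All coefficients are continuous in $\vartheta$, and all remainders are locally uniform.

Let $X^*$ be $X$ without the remainder. For large $n$, the map $Y\mapsto(X^*,Y_2)$ is a diffeomorphism of $\{|Y|\le\log n\}$ onto its image. The transformed density has an expansion of the same form, and its $n^{-1/2}$ term is odd because $X_1$ is even. That term integrates to zero over the symmetric set $\{|X^*|^2\le x\}$. Replacing $X^*$ by $X$ changes the probability by $o(1/n)$. Hence
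\[
\alpha_n(\vartheta,x)=\alpha+\lambda a(\vartheta)/n+o(1/n)
\]
uniformly near $K$, for some continuous function $a$.

To identify $a$, apply (\ref{master}) with $w$ supported near $K$. Step 1 above did not use Assumption \ref{a3}. By (\ref{limit}) and (\ref{post}), $\int wa=\int L_x(\xi)$. Put $\omega=u\rho^{1/2}$, which is proportional to $\pi/\rho$. Then
\[
\zeta=\nabla\log\pi+\frac{s-1}{2}t=\nabla\log\omega .
\]
Lemma \ref{lem3}(i) and integration by parts give
\[
\int wa=\int w\{Q_x+|\nabla\log\omega|^2+\cD\log\omega\}=\int w\Big(Q_x+\frac{\cD\omega}{\omega}\Big).
\]
Since $w$ is arbitrary, Lemma \ref{lem3}(ii) shows that $a=B_x+\cL u/u$.

(ii) We may assume that $\Lambda_x(U)<\infty$. Fix $\tau_0$ for which the section $K_{\tau_0}=\{\theta:(\theta,\tau_0)\in K\}$ is nonempty. Choose a bounded open set $O\supset K_{\tau_0}$ with smooth boundary and with $\bar O\times\{\tau_0\}\subset U$. On each of the finitely many components of $O$, the operator $B_x+\cL$ at $\tau=\tau_0$ has a smooth positive principal Dirichlet eigenfunction. Its eigenvalue is the supremum of the Rayleigh quotient on that component (Gilbarg and Trudinger, 2001, Section 8.12).

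This eigenvalue is at most $\Lambda_x(U)$. To see this, insert $f(\theta)\chi(\tau)$ in (\ref{Lambda}), with $f\in C_c^\infty(O)$, and let $\chi^2$ concentrate at $\tau_0$. Thus we obtain a positive function $u_{\tau_0}(\theta)$ on $O$. By continuity and compactness, it satisfies
\[
(B_x+\cL)u_{\tau_0}\le\{\Lambda_x(U)+\varepsilon\}u_{\tau_0}
\]
at all points of $K$ with $\tau$ close to $\tau_0$. Combine finitely many such functions by a smooth partition of unity in $\tau$. The inequality is preserved, because $\cL$ is linear and contains no derivative in $\tau$. Finally, multiply by a cutoff function that equals one near $K$. \qed

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor3}}

Suppose that $B_x\le0$ on $\Omega$. Given a compact $K$, choose an open $U\supset K$ with compact closure in $\Omega$. Poincar\'e's inequality in $\theta$ gives $\Lambda_x(U)<0$. By Theorem \ref{thm2}, the test can be calibrated at $x$. Conversely, if $\Lambda_x(\Omega)>0$, then $\Lambda_x(U)>0$ for some relatively compact $U$. Under Assumption \ref{a3}, Theorem \ref{thm1} then shows that every prior over-rejects at $x$.

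When $p=1$, we have $\kappa^\circ=0$ and $t=\kappa$. So
\begin{equation}\label{B1}
B_x=\frac{3s^2-10s-1}{48}\kappa^2=\frac{x^2-10x-3}{144}\kappa^2 .
\end{equation}
This is nonpositive for $0<x\le5+2\sqrt7$, which proves the first statement of Corollary \ref{cor1}. The second is the case $p=1$ of Corollary \ref{cor3}.

In Corollary \ref{cor3}, let $A_0$ be the cumulant function of one coordinate. Put $\I_0=A_0''$, $\kappa_0=A_0'''/\I_0^{3/2}$ and $\rho_0=\I_0^{(1-s)/2}$. The tensor $\kappa$ is diagonal, so $|t|^2=|\kappa|^2=\sum_i\kappa_0(\theta_i)^2$. Then (\ref{B}) becomes
\[
B_x=b_p\sum_{i=1}^p\kappa_0(\theta_i)^2,\qquad 48\,b_p=\frac{11p+4}{p+4}s^2-10s-1 .
\]
Thus $b_p\le0$ exactly when $x\le x_p$, which proves the first statement.

Let $x>x_p$. Then $b_p>0$ and $s>1$. The natural parameter interval is open and bounded, so $A_0\to\infty$ at both ends by Fatou's lemma. Hence $A_0'$ is unbounded and $\int\I_0$ diverges at both ends. In particular, $\I_0$ is not constant, so $\kappa_0$ is not identically zero. Since $\I_0/\rho_0=\I_0^{(1+s)/2}\ge\I_0-1$, a primitive $\ell$ of $\I_0/\rho_0$ maps the interval onto $\R$.

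Take $f\in C_c^\infty(\R)$ equal to one near zero, and put $u_N=f(\ell/N)$. As $N\to\infty$,
\begin{equation}\label{cutoff}
\int (u_N')^2\,\frac{\rho_0}{\I_0}\,d\theta=\frac1N\int (f')^2\to0,
\end{equation}
while $\liminf_N\int\kappa_0^2u_N^2\rho_0\,d\theta>0$. The Rayleigh quotient (\ref{Lambda}) of $\prod_iu_N(\theta_i)$ equals
\[
p\,\frac{\int\{b_p\kappa_0^2u_N^2-(u_N')^2/\I_0\}\rho_0\,d\theta}{\int u_N^2\rho_0\,d\theta},
\]
which is positive for large $N$. So $\Lambda_x(\Omega)>0$. \qed

\subsection{Proof of Corollary \ref{cor2}}

By (\ref{Lambda2}) and Lemma \ref{lem3}(iii), $\Lambda_x(U)\le r\sup_U|\kappa^\circ|^2/6+O(x)$. For each fixed $\omega\in C_c^\infty(U)$ with $\int\omega^2=1$, we also have $\Lambda_x(U)\ge(r/6)\int|\kappa^\circ|^2\omega^2-O(x)$. Concentrating $\omega$ where $|\kappa^\circ|$ is near its supremum gives $\Lambda_x(U)/r\to\sup_U|\kappa^\circ|^2/6$. Since $\alpha/g(x)\to2$, we have $\lambda/(\alpha x)\to1/(2p)$, and the limit follows. The last statement follows from Theorem \ref{thm1}, because Assumption \ref{a3} holds for large $x$. \qed

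\subsection{Proof of Theorem \ref{thm3}}

Choose $\omega\in C_c^\infty(U)$ with $\int\omega^2=1$ and $\int|\kappa|^2\omega^2>0$. By Lemma \ref{lem3}(iii), as $x_2\to\infty$ the right side of (\ref{two}) equals
\[
x_2^2\int\Big\{\frac{|\kappa^\circ|^2}{12(p+2)(p+4)}+\frac{|t|^2}{16(p+2)^2}\Big\}\omega^2+O(x_2).
\]
The integral is positive, because $|\kappa|^2=|\kappa^\circ|^2+3|t|^2/(p+2)$. So for large $x_2$, Assumption \ref{a3} holds and the right side of (\ref{two}) is positive. The expression minimized on the left side is at most $n(\lambda_1^{-1}+\lambda_2^{-1})/2$ times the maximum in the theorem. The result follows. \qed

\subsection{Derivation of the constant for the hyperbolic secant family}\label{secsech}

Here $A=-\log\cos\theta$, $\I=\cos^{-2}\theta$, $\kappa=2\sin\theta$ and $\rho=\cos^{s-1}\theta$. For $u_0=\cos^{-a}\theta$, direct differentiation and (\ref{B1}) give
\[
B_x+\frac{\cL u_0}{u_0}=a+\Big\{a^2-(s+1)a+\frac{3s^2-10s-1}{12}\Big\}\sin^2\theta .
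\]
The expression in braces vanishes at $a=(s+1)/2-\{(4s+1)/3\}^{1/2}$, which is the right side of (\ref{sech}). For this $a$ and $u=u_0f$, integration by parts turns the Rayleigh quotient (\ref{Lambda}) into
\[
a-\frac{\int (f')^2\cos^{s+1-2a}\theta\,d\theta}{\int f^2\cos^{s-1-2a}\theta\,d\theta}.
\]
Hence $\Lambda_x(\Omega)\le a$. The exponent $s+1-2a=2\{(4s+1)/3\}^{1/2}$ exceeds one, so a primitive of $\cos^{-(s+1-2a)}\theta$ maps $\Omega$ onto $\R$. Cutoffs built from this primitive as in (\ref{cutoff}) send the numerator to zero, while the denominator stays bounded away from zero. Thus $\Lambda_x(\Omega)=a$. \qed

\section*{References}

\begin{description}
\item Barndorff-Nielsen, O. and Cox, D.R. (1979). Edgeworth and saddle-point approximations with statistical applications. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{41}, 279--312.

\item Bhattacharya, R.N. and Ghosh, J.K. (1978). On the validity of the formal Edgeworth expansion. \textit{Annals of Statistics}, \textbf{6}, 434--451.

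\item Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \textit{Annals of Statistics}, \textbf{9}, 1301--1309.

\item Bickel, P.J. and Ghosh, J.K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. \textit{Annals of Statistics}, \textbf{18}, 1070--1090.

\item Brown, L.D. (1986). \textit{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics, Hayward.

\item Datta, G.S. and Mukerjee, R. (2004). \textit{Probability Matching Priors: Higher Order Asymptotics}. Springer, New York.

\item Ghosh, J.K. and Mukerjee, R. (1993). Frequentist validity of highest posterior density regions in the multiparameter case. \textit{Annals of the Institute of Statistical Mathematics}, \textbf{45}, 293--302.

\item Ghosh, J.K. and Mukerjee, R. (1995). On perturbed ellipsoidal and highest posterior density regions with approximate frequentist validity. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{57}, 761--769.

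\item Gilbarg, D. and Trudinger, N.S. (2001). \textit{Elliptic Partial Differential Equations of Second Order}. Springer, Berlin.

\item Hartigan, J.A. (2010). Asymptotic admissibility of priors and elliptic differential equations. arXiv:1003.1170.

\item Jensen, J.L. (1995). \textit{Saddlepoint Approximations}. Oxford University Press.

\item Levit, B.Ya. (1980). On asymptotic minimax estimates of the second order. \textit{Theory of Probability and Its Applications}, \textbf{25}, 552--568.

\item Li, Y., Liu, X., Yu, J. and Zeng, T. (2018). A new Wald test for hypothesis testing based on MCMC outputs. arXiv:1801.00973.

\item Liu, X., Li, Y., Yu, J. and Zeng, T. (2022). Posterior-based Wald-type statistics for hypothesis testing. \textit{Journal of Econometrics}, \textbf{230}, 83--113.

\item Rao, C.R. and Mukerjee, R. (1995). On posterior credible sets based on the score statistic. \textit{Statistica Sinica}, \textbf{5}, 781--791.
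\end{description}

\end{document}
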